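# Gradient Flow on Two-layer Nets: Global Margin Maximization from Large Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a homogeneous network converges in direction to a KKT point of the margin maximization problem, but this point need not be optimal. Lyu, Li, Wang and Arora (2021) proved global optimality for two-layer Leaky ReLU nets on symmetric, linearly separable data. They sent the initialization scale to zero in order to avoid the lazy regime. We prove that the lazy regime also leads to the global optimum, and does so more robustly. From Gaussian initialization of any sufficiently large scale, including the NTK and He scales, a ReLU or Leaky ReLU net of polynomial width converges to a global-max-margin direction. Only the support vectors need to be symmetric, and the result holds although suboptimal local maxima exist. Small initialization fails under the same hypothesis. In dimension at least three, every such dataset can be enlarged by points on or outside its margin so that large initialization still reaches the best margin, while small initialization gives a Leaky ReLU net essentially the worst margin that a KKT point can have.

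## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides among them. For linear logistic regression, gradient descent selects the hard-margin SVM (Soudry et al., 2018). For homogeneous networks, gradient flow selects a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020), which may fail to be even locally optimal (Vardi et al., 2022). When is the margin globally optimal?

Some answers require infinite or exponential width (Chizat and Bach, 2020; Ji and Telgarsky, 2020). Others concern data for which the KKT conditions essentially force optimality. Lyu et al. (2021) went beyond both cases. They showed that two-layer Leaky ReLU nets reach the global max margin on linearly separable data closed under $(x,y)\mapsto(-x,-y)$, although suboptimal KKT points exist. Their argument needs an unquantified small initialization, which aligns all neurons before the output becomes visible. It also assumes that certain trajectories do not branch.

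Standard initializations lie at the other extreme. A wide net starts in the lazy regime and fits the data while its neurons are still random (Jacot et al., 2018; Chizat et al., 2019). With logistic loss the weights diverge, so the net eventually leaves this regime. Kernel analyses stop there, and late-phase analyses do not say which KKT point follows. We analyze this entire passage at polynomial width.

### 1.1 Our Contribution

We show that **gradient flow from large initialization converges to a global-max-margin linear classifier** whenever the support vectors are symmetric (Theorem 4.4). Both layers are trained and ReLU is allowed. The conclusion holds for every trajectory of the differential inclusion, so no non-branching assumption is needed. On fully symmetric data, a sufficiently wide net succeeds **at all initialization scales simultaneously** (Theorem 4.5).

These results cannot follow from the landscape alone. Even symmetric data can have **suboptimal local-max-margin directions with open basins of attraction**, at every width $m\ge8$ (Proposition 4.3).

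Finally, **small initialization can be the worst choice where large initialization is the best** (Theorem 6.1). We add points that change neither the SVM nor the global-max-margin classifier. The same random draw then reaches the optimum when scaled up, and about a fraction $2\alpha/(1+\alpha)$ of it when scaled down, where $\alpha$ is the leaky slope. This fraction is sharp. It is about $1/50$ for the common choice $\alpha=0.01$.

## 2 Related Works

**Global Margin Maximization.** Besides the works above, Phuong and Lampert (2021) treat orthogonally separable data, and Frei et al. (2023) treat nearly orthogonal data with a fixed output layer. Tsoy and Konstantinov (2024) extend the small-initialization analysis to XOR-like data, assuming that a four-neuron net converges.

**Leaving the Lazy Regime.** The closest result for standard initialization is due to Telgarsky (2022). He bounds the margin from below in terms of the NTK margin, and proves global optimality at exponential width when neurons cannot rotate. We share his strategy of certifying a margin at a finite time and keeping it by monotonicity. Moroshko et al. (2020) describe the transition for diagonal linear nets, and their simulations suggest that large initialization can find global optima. Lyu et al. (2024) use weight decay to prove a transition from a kernel predictor to a KKT point.

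**Learning on Symmetric Data.** Zhang et al. (2025) show that ReLU nets on symmetric data evolve as linear nets if they start exactly aligned and balanced, and give experimental evidence for large initialization. Sarussi et al. (2021) observe nonlinear decision boundaries from large initialization on linearly separable data. Under our hypotheses, such boundaries are transient.

**Failures of Small Initialization.** Lyu et al. (2021, Theorem 6.2) obtain a suboptimal margin by adding three points. Two of them lie inside the margin, and they change the optimum. Boursier and Flammarion (2024) show that early alignment can prevent interpolation under square loss. Our construction preserves the optimum and proves that a larger scale reaches it.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\partial$ for Clarke's subdifferential.

### 3.1 Logistic Loss and Margin Maximization

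Fix $\alpha\in[0,1)$ and let $A=(1+\alpha)/2$ and $B=(1-\alpha)/2$. The network is
$$f_\theta(x)=\sum_{k=1}^m a_k\phi(w_k\cdot x),\qquad \phi(s)=\max\{s,\alpha s\}=As+B|s|.$$
For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, put $z_i=y_ix_i$ and $q_i=y_if_\theta(x_i)$. Repeated points are allowed. The loss is $\mathcal L=\frac1n\sum_i\ell(q_i)$ with $\ell(q)=\ln(1+e^{-q})$. A *trajectory* is a locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$. The normalized margin and its smoothed version are
$$\gamma(\theta)=\frac{\min_iq_i}{|\theta|^2}\ \ge\ \tilde\gamma(\theta)=\frac{\ell^{-1}(n\mathcal L(\theta))}{|\theta|^2}.$$

**Theorem 3.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *Suppose $\tilde\gamma(\theta(t_0))>0$. Then $\tilde\gamma$ is non-decreasing after $t_0$, $\mathcal L\to0$, $|\theta(t)|\to\infty$, and $\theta(t)/|\theta(t)|$ converges to a KKT-margin direction. That is, the limit has positive margin and satisfies*
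$$w_k=a_k\sum_i\lambda_ih_{ki}z_i,\qquad a_k=\sum_i\lambda_iy_i\phi(w_k\cdot x_i),$$
*where $h_{ki}\in\partial\phi(w_k\cdot x_i)$, and $\lambda_i\ge0$ vanishes unless $q_i$ is minimal. The same holds for a linear activation.*

### 3.2 Two-layer Nets on Linearly Separable Data

We assume that $|x_i|\le1$ and that the data is linearly separable. Let $w^*$ be the unit vector maximizing $\min_i w\cdot z_i$, let $\gamma_*>0$ be the maximum, and put $g=A\gamma_*$.

At a KKT-margin direction of unit norm, the equations above give $|a_k|=|w_k|$ and
$$2\gamma(\theta)\sum_i\lambda_i=1,\qquad \gamma_*\sum_i\lambda_ih_{ki}\le\frac{w_k\cdot w^*}{a_k}\le1\quad\text{if }a_k\ne0.\tag{1}$$
Since $h_{ki}\ge\alpha$, **every KKT-margin direction has margin at least $\alpha\gamma_*/2$.**

We initialize at $\theta(0)=\sigma\theta_0$, where $\theta_0$ has independent entries $w_k\sim\mathcal N(0,I)$ and $a_k\sim\mathcal N(0,c^2)$ for some $c\ge0$. Probabilities refer to $\theta_0$.

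## 4 Training on Data with Symmetric Support Vectors

**Assumption 4.1** (Mirrored Support). The vector $\gamma_*w^*$ is a convex combination of vectors $z$ for which both $(z,1)$ and $(-z,-1)$ are in the dataset.

Vectors with positive weight in this combination satisfy $w^*\cdot z=\gamma_*$. By SVM duality, the assumption holds if the mirror image $(-x,-y)$ of each support vector is present. It therefore holds for *symmetric* datasets, which consist entirely of mirror pairs. By Carathéodory's theorem, any linearly separable dataset satisfies it after at most $d$ mirror images are added.

### 4.1 Global and Local Max-Margin Directions

The following lemma extends Theorem 4.2 of Lyu et al. (2021).

**Lemma 4.2.** *Under Assumption 4.1, for $m\ge2$, the global max margin is $g/2=(1+\alpha)\gamma_*/4$. Every maximizer of unit norm represents $f_\theta(x)=\frac{1+\alpha}4\,w^*\cdot x$.*

**Proposition 4.3.** *There is a symmetric dataset of 16 points in $\mathbb R^3$ with the following property. For every $m\ge8$, a nonempty open set of initial points converges to classifiers with nonlinear decision boundary and margin $\sqrt{1-B/(4A)}\cdot g/2$.*

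### 4.2 Convergence to Global-Max-Margin Directions

Let $\rho>0$ be the smallest sine of an angle between two distinct lines $\mathbb Rx_i$, with $\rho=1$ if there is only one line. Set
$$K=\max\{2,\ n,\ 1/\gamma_*,\ 1/\rho,\ 1/(1-\alpha),\ c\}.$$

**Theorem 4.4.** *There is an absolute constant $C$ such that, under Assumption 4.1, the following holds with probability at least $1-K^C/m$. For every $\sigma$ with $m\sigma^2\ge K^C$, every trajectory from $\sigma\theta_0$ converges in direction to a global-max-margin direction. In particular,*
$$\lim_{t\to\infty}f_{\theta(t)/|\theta(t)|}(x)=\frac{1+\alpha}4\,w^*\cdot x\qquad\text{for all }x\in\mathbb R^d.$$

The NTK parameterization corresponds to $c=1$ and $\sigma=m^{-1/4}$. He initialization corresponds to $\sigma^2=2/d$ and $c^2=d/m$. Both are covered at polynomial width. For symmetric data the restriction on $\sigma$ can be removed, at the price of a non-explicit width.

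**Theorem 4.5.** *Fix $c\ge0$ and a symmetric, linearly separable dataset. With probability tending to $1$ as $m\to\infty$, the conclusion of Theorem 4.4 holds for all $\sigma>0$ simultaneously.*

## 5 Proof Sketch for Large Initialization

The components of $w_k$ orthogonal to the data never move, do not affect the loss, and vanish after normalization as $|\theta|\to\infty$. To prove Theorem 4.4 we may therefore project onto the span of the data and assume $d\le n$. Put $\varepsilon_0=(B\gamma_*/8)^2$. The theorem follows from the next two lemmas, which are proved in the appendices.

### 5.1 Phase I: Leaving the Lazy Regime

**Lemma 5.1.** *Suppose $d\le n$ and Assumption 4.1 holds. With probability at least $1-K^C/m$, every trajectory with $m\sigma^2\ge K^C$ reaches $\tilde\gamma\ge(1-\varepsilon_0)g/2$.*

After a change of time, each neuron stays close to the explicit flow $a'=g\,w\cdot w^*$, $w'=g\,a\,w^*$. Along this flow almost every neuron ends up near $\pm w^*$, so activation patterns change on a large scale. The activation boundaries could trap neurons, since the forces there may exceed the drift.

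Let $\eta$ bound the $L^2$ norm in time of the force that pulls the net away from this flow. A distance estimate bounds the root mean square deviation by about $\eta^{3/2}$. An energy estimate then bounds the force in terms of the fraction of neurons on the wrong side of an activation boundary. Each reference neuron crosses each boundary at most twice, which controls the time integral of this fraction. The outcome is a bound $\mathrm{poly}(K)\,\eta^{9/4}$ for the squared force. This improves on the assumed $\eta^2$ and closes the argument.

### 5.2 Phase II: A Gap Below the Optimal Margin

**Lemma 5.2.** *Under Assumption 4.1, a trajectory that reaches $\tilde\gamma\ge(1-\varepsilon_0)g/2$ converges in direction to a global-max-margin direction.*

A nearly optimal KKT point contains one neuron near $w^*$ and one near $-w^*$. Adding their stationarity conditions forces exact optimality.

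## 6 Small Initialization Can Be the Worst Choice

Adding points with $y\,w^*\cdot x\ge\gamma_*$ preserves $w^*$, $\gamma_*$, Assumption 4.1 and the global-max-margin classifier. Large initialization still finds that classifier. Small initialization first responds to an average over all points, and can be misled permanently.

We allow the added points to have norm greater than $1$. This is harmless, because a common rescaling of the inputs only rescales $\sigma$, time and all margins.

**Theorem 6.1.** *Let $\alpha\in(0,1)$, $c\ge0$, $\epsilon>0$ and $d\ge3$. Every dataset satisfying Assumption 4.1 can be enlarged by finitely many points with $y\,w^*\cdot x\ge\gamma_*$ so that the following holds. With probability tending to $1$ as $m\to\infty$, there are $0<\sigma_1<\sigma_2$ such that:*

1. *for $\sigma\ge\sigma_2$, every trajectory attains the global max margin $(1+\alpha)\gamma_*/4$ in the limit;*
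2. *for $\sigma\le\sigma_1$, every trajectory drives the loss to zero, but its limiting margin is at most $(1+\epsilon)\alpha\gamma_*/2$.*

By (1), the constant $\alpha\gamma_*/2$ cannot be lowered.

## 7 Conclusions and Future Works

On data with mirrored support, standard initialization leads a polynomially wide two-layer net to the global max margin. Small initialization can instead lose the largest factor that the KKT conditions allow. We have not optimized the exponent $C$, and our results concern gradient flow in the infinite-time limit. Whether Theorem 4.5 holds at polynomial width, and whether the method extends beyond linearly separable data, are left open.

## A Proofs for the Margin Landscape

**Proof of Lemma 4.2.** Average the margins of the mirror pairs with the weights of Assumption 4.1. The absolute values cancel, so for $|\theta|=1$,
$$\gamma(\theta)\le g\sum_ka_k\,w_k\cdot w^*=\frac g2\Big(1-\sum_k|w_k-a_kw^*|^2\Big).\tag{2}$$
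Write $M_\pm=\sum_{\pm a_k>0}a_k^2$. Margin $g/2$ requires $w_k=a_kw^*$ for all $k$, and hence $M_++M_-=1/2$. In that case the margin equals $\gamma_*\min\{M_++\alpha M_-,\ \alpha M_++M_-\}$. This is $g/2$ exactly when $M_+=M_-=1/4$, which gives the stated function. ∎

**Proof of Lemma 5.2.** By Theorem 3.1, the limit $\theta$ is a unit KKT-margin direction with $\gamma(\theta)\ge(1-\varepsilon_0)g/2$. By (2), $\sum_k|w_k-a_kw^*|^2\le\varepsilon_0$.

Call a neuron *good* if $|w_k-a_kw^*|<\gamma_*|a_k|$. If no neuron with $a_k<0$ is good, then $M_-\le\varepsilon_0/\gamma_*^2$. The margin at a negatively labeled support vector is then at most
$$\gamma_*(\alpha M_++M_-)+\sqrt{\varepsilon_0}\le\frac{\alpha\gamma_*}2+\frac{B\gamma_*}4=\frac g2-\frac{B\gamma_*}4<(1-\varepsilon_0)\frac g2.$$
This is impossible. So there is a good neuron $l$ with $a_l<0$, and likewise a good neuron $k$ with $a_k>0$.

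These neurons have the activation patterns of $-w^*$ and $w^*$, so $h_{ki}+h_{li}=2A$ for all $i$. Adding their inequalities in (1) gives $g\sum_i\lambda_i\le1$, and hence $\gamma(\theta)\ge g/2$. ∎

**Proof of Proposition 4.3.** For $j\in\mathbb Z/8$ let $v_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$. Put $b=\sqrt2-1$, and define $\kappa>0$ and $r=\sqrt{1+\kappa^2}$ by $A\kappa^2/r^2=B/4$. Up to a common rescaling, the data consists of $(\pm z_i,\pm1)$ with $z_i=(b\kappa,v_i)$. Thus $\gamma_*=b\kappa$.

Take eight neurons $(a_j,w_j)=(-1)^j(1,u_j)$, where $u_j=(1,\kappa v_j)/r$. The product $u_j\cdot z_i$ is a positive multiple of $b+\cos\frac{(i-j)\pi}4$. It is positive for $i-j\in\{0,\pm1,\pm2\}$ and negative otherwise. Direct summation gives
$$\sum_j(-1)^{i-j}|u_j\cdot z_i|=\frac\kappa r(2+2b-2\sqrt2)=0,\qquad\sum_i(-1)^{i-j}\operatorname{sgn}(u_j\cdot z_i)\,z_i=2b(\kappa,-v_j).$$
By the first identity, all 16 normalized margins equal $g/(2r)$. By the second, for all nearby parameters the average margin over the eight points $(-1)^{i+1}z_i$ is
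$$\sum_ja_jw_j\cdot\Big(Ab(\kappa,0)-\frac{Bb}4(\kappa,-v_j)\Big)=\frac gr\sum_ja_jw_j\cdot u_j\le\frac g{2r}|\theta|^2.$$
So this is a local-max-margin direction. The same argument applies after splitting the neurons into $m$ nonzero parallel copies with the same total squared norms.

The network is negative at both $(0,v_0)$ and $(0,-v_0)$, so its decision boundary is nonlinear, as are those of nearby networks. Theorem 5.6 of Lyu et al. (2021) states that a trajectory starting with large norm and direction close to a local-max-margin direction converges to a nearby direction with the same margin. This supplies the open set. ∎

## B Proofs for Phase I

We prove Lemma 5.1. Write $X\lesssim Y$, or $X=O(Y)$, for a bound with a factor $K^{C'}$, where $C'$ is absolute. Let $\eta=K^{-C_1}$ and $\varepsilon=\eta^3$. The absolute constant $C_1$ is chosen last, and no implied factor depends on it. Assume $R:=m\sigma^2\ge1/\varepsilon$.

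### B.1 Rescaled Dynamics

Divide the parameters by $\sigma$ and call the resulting neurons $\xi_k=(a_k,w_k)$. Let $\langle\cdot\rangle$ denote the average over $k$, and put
$$Q_i=q_i/R=\langle y_ia\,\phi(w\cdot x_i)\rangle,\qquad\Phi=g\langle a\,w\cdot w^*\rangle,\qquad F=\ell^{-1}(n\mathcal L)/R.$$
As in (2), $\Phi$ is a convex combination of the $Q_i$. Thus $F\le\min_iQ_i\le\Phi$. Also $\tilde\gamma=F/\langle|\xi|^2\rangle$.

We use the time $\tau=\int\frac1n\sum_i|\ell'(q_i)|\,dt$, with derivatives denoted by primes, and the weights $p_i=|\ell'(q_i)|/\sum_j|\ell'(q_j)|$. Since $|\xi_k'|\le|\xi_k|$, bounded $\tau$ would keep the parameters bounded and $d\tau/dt$ bounded below. Hence $\tau$ ranges over $[0,\infty)$.

Choose a unit vector $e_j$ on each distinct line $\mathbb Rx_i$. Note that $|e_j\cdot w^*|\ge\gamma_*$. Define
$$\nu=A\sum_ip_iz_i-gw^*,\qquad\delta_j=B\sum_{x_i\in\mathbb Re_j}p_iy_i|x_i|,$$
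$$H(w)=\nu\cdot w+\sum_j\delta_j|w\cdot e_j|,\qquad\omega=|\nu|+\sum_j|\delta_j|.$$
Then $\nu\cdot w^*\ge0$. With $p$ held fixed, the following is an identity in the parameters:
$$\sum_ip_iQ_i-\Phi=\langle aH(w)\rangle.\tag{3}$$
Let $J(a,w)=(w\cdot w^*,aw^*)$, an operator of norm $1$. For almost every $\tau$,
$$\xi_k'=gJ\xi_k+v_k,\qquad v_k=(H(w_k),\,a_k\Gamma_k),\qquad\Gamma_k=\nu+\sum_j\delta_js_{kj}e_j,\tag{4}$$
where $s_{kj}\in[-1,1]$ equals $\operatorname{sgn}(w_k\cdot e_j)$ whenever $w_k\cdot e_j\ne0$. Indeed, gradients off the activation boundaries have this form, and limits and convex hulls preserve it. Note that $H(w_k)=\Gamma_k\cdot w_k$ and $|v_k|\le\omega|\xi_k|$.

### B.2 The Reference Flow

Define $T$ by $e^{2gT}=K^{15}$, so that $T\lesssim1$. For $\tau\le T$ let $\bar\xi_k=(\bar a_k,\bar w_k)=e^{g\tau J}\xi_k(0)$. These vectors are independent, centered and Gaussian, and
$$\mathbb E[\bar a\bar w]=\tfrac{1+c^2}2\sinh(2g\tau)\,w^*,\qquad\mathbb E|\bar\xi|^2=(1+c^2)\cosh(2g\tau)+d-1.\tag{5}$$
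The covariance of $\bar w$ is $\Sigma=I+(1+c^2)\sinh^2(g\tau)\,w^*w^{*\top}$.

Put $Z_k=1+|\xi_k(0)|$ and $P=e^{2gT+1}\sqrt T$, and define
$$S_j=\langle\bar a^2\operatorname{sgn}(\bar w\cdot e_j)\rangle,\qquad\bar N=\sum_j\big\langle Z\,|\bar a|\,\mathbf 1\{|\bar w\cdot e_j|\le P\eta Z\}\big\rangle.$$
By symmetry, $\mathbb ES_j=0$. Let $\psi(w)$ be the vector consisting of $w$ and all the numbers $|w\cdot e_j|$. Let $\mathcal E$ be the event that:

- the averages of $|\bar\xi|^2$, of each $\bar a\phi(\bar w\cdot x_i)$, and of each entry of $\psi(\bar w)\psi(\bar w)^\top$ are within $\varepsilon$ of their means, uniformly on $[0,T]$;
- each $S_j$, and $\bar N-\mathbb E\bar N$, has norm at most $\varepsilon$ in $L^2[0,T]$.

This event does not depend on $\sigma$.

**Lemma B.1.** *We have $\Pr[\mathcal E^c]\lesssim1/(m\varepsilon^2)$, and $\mathbb E\bar N\lesssim\eta$ on $[0,T]$.*

*Proof.* There are $O(1)$ statistics, each an average of independent terms of size $O(Z^2)$. So each centered statistic $X(\tau)$ has variance $O(1/m)$. In the first group, the terms are Lipschitz in $\tau$ with derivatives $O(Z^2)$, and $\sup|X|\le|X(0)|+\int|X'|$. Fubini's theorem and Markov's inequality give the first claim.

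The Gaussian variable $X=\bar w\cdot e_j$ has variance at least $1$. Write $\xi(0)=Y+Xb$, with $Y$ independent of $X$ and $|b|\lesssim1$. For large $C_1$ we have $P\eta|b|\le1/2$. Then $|X|\le P\eta Z$ implies $Z\le2(1+|Y|)$ and $|X|\le2P\eta(1+|Y|)$. Conditioning on $Y$ gives $\mathbb E\bar N\lesssim\eta\,\mathbb E(1+|Y|)^3\lesssim\eta$. ∎

From now on we work on $\mathcal E$. In particular, $\langle Z^2\rangle\lesssim1$. Expectations involving $H$ are taken with its coefficients held fixed.

**Lemma B.2.** *On $[0,T]$ we have $\omega^2\lesssim\langle H(\bar w)^2\rangle$.*

*Proof.* We use a Hermite expansion, as in Oymak and Soltanolkotabi (2020). The odd and even parts of $H$ are orthogonal under the Gaussian law, and the odd part contributes at least $|\nu|^2$.

Let $\tilde e_j$ be the unit vector along $\Sigma^{1/2}e_j$, and let $\tilde\delta_j=\delta_j|\Sigma^{1/2}e_j|$. Since $\Sigma\succeq I$, the sines of the angles between the $\tilde e_j$ are at least $\rho/\|\Sigma\|$. So some even $k\lesssim1$ satisfies $|\tilde e_j\cdot\tilde e_l|^k\le1/(2n)$ for all $j\ne l$. The $k$th normalized Hermite coefficient of $|\cdot|$ has square $\frac2\pi((k-3)!!)^2/k!\ge\frac2{\pi k^3}$. The even part therefore contributes at least
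$$\frac2{\pi k^3}\sum_{j,l}\tilde\delta_j\tilde\delta_l(\tilde e_j\cdot\tilde e_l)^k\ge\frac1{\pi k^3}\sum_j\delta_j^2.$$
Hence $\omega^2\lesssim\mathbb EH(\bar w)^2$. On $\mathcal E$, the empirical average differs from this expectation by $O(\varepsilon\omega^2)$. ∎

**Lemma B.3.** *Almost everywhere, $F'\ge\langle|\xi'|^2\rangle$. Moreover, $\Phi(0)-F(0)\lesssim\varepsilon$, and $\langle aH(w)\rangle\lesssim\varepsilon$ at all times.*

*Proof.* The derivative of $w_k\cdot e_j$ vanishes almost everywhere on its zero set. So (3) and (4) give $\sum_ip_iQ_i'=\langle|\xi'|^2\rangle$ almost everywhere. As in Ji and Telgarsky (2021), $|\ell'|=1-e^{-\ell}$ is subadditive in $\ell$, so $\sum_i|\ell'(q_i)|\ge|\ell'(RF)|$. Differentiating $\ell(RF)=\sum_i\ell(RQ_i)$ proves the first claim.

Initially $|Q_i|\le\varepsilon$. From $-q\le\ell(q)\le1+|q|$ we get $F(0)\ge-2n\varepsilon$. This proves the second claim. It also gives $\Phi\ge F\ge-2n\varepsilon$ at all times.

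Let $q_0=\max\{0,\min_iq_i\}$. Then $\sum_j|\ell'(q_j)|\ge e^{-q_0}/2$, so $p_i\le2e^{-(q_i-q_0)}$ and $p_i(q_i-q_0)\le1$. Hence $\sum_ip_iQ_i\le\max\{0,\Phi\}+n/R$, and (3) gives the last claim. ∎

### B.3 Proof of Lemma 5.1

Let $\tau_1\le T$ be maximal with $\int_0^{\tau_1}\omega^2\le\eta^2$. All integrals and suprema below are over $[0,\tau_1]$. Put
$$\Delta_k=\xi_k-\bar\xi_k,\qquad W=\sup\langle|\Delta|^2\rangle^{1/2}.$$
Since $\int\omega\le\eta\sqrt T\le1$, Grönwall's inequality in (4) gives
$$|\xi_k|\le e^{gT+1}Z_k,\qquad|\Delta_k|\le P\eta Z_k.\tag{6}$$
Let $\chi_{kj}=\mathbf 1\{|\bar w_k\cdot e_j|\le|\Delta_k|\}$. If $\chi_{kj}=0$, then $s_{kj}=\operatorname{sgn}(\bar w_k\cdot e_j)$. Set
$$N=\sum_j\langle Z|\bar a|\chi_j\rangle.$$
By (6), $N\le\bar N$, so $\int N^2\lesssim\eta^2$.

**Step 1: distance.** Expanding (4) gives
$$v\cdot\Delta=aH(w)-\bar a\,\Gamma\cdot\bar w+(a-\bar a)\,\Gamma\cdot(w-\bar w).$$
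Also $|\Gamma\cdot\bar w-H(\bar w)|\le2\omega|\Delta|\sum_j\chi_j$.

By (5) and $z_i\cdot w^*\ge\gamma_*$, the expectation of each $Q_i$ at the reference neurons is at least that of $\Phi$. So (3) gives $\langle\bar aH(\bar w)\rangle\ge-2\varepsilon$. Together with Lemma B.3 and (6), this yields
$$\tfrac12\langle|\Delta|^2\rangle'-g\langle|\Delta|^2\rangle\le\langle v\cdot\Delta\rangle\lesssim\varepsilon+\eta\,\omega N+\eta^2\omega.$$
The right side has integral $O(\eta^3)$, and $e^{2gT}\lesssim1$. Hence
$$W\lesssim\eta^{3/2}.\tag{7}$$

**Step 2: time spent near activation boundaries.** Let $D_k=\sup|\Delta_k|$. Since $D_k^2\le2\int|\Delta_k|(g|\Delta_k|+\omega|\xi_k|)$, we have
$$\langle D^2\rangle\lesssim W^2+W\eta\lesssim\eta^{5/2}.$$
The function $\bar a_k$ is a combination of $e^{g\tau}$ and $e^{-g\tau}$, so it changes sign at most once. Since $(\bar w_k\cdot e_j)'=g\bar a_k\,w^*\cdot e_j$, a change of variables on each of at most two monotone pieces gives
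$$\int|\bar a_k|\chi_{kj}\le\frac{4D_k}{g\gamma_*}.$$
Therefore $\int N\lesssim\langle ZD\rangle\lesssim\eta^{5/4}$. From $0\le N\le\bar N$ we get $N^2\le2N\,\mathbb E\bar N+(\bar N-\mathbb E\bar N)^2$. Hence
$$\int N^2\lesssim\eta^{9/4}.\tag{8}$$

**Step 3: energy.** We have $\Phi'=\langle gJ\xi\cdot\xi'\rangle$. Lemma B.3 therefore gives
$$(F-\Phi)'\ge\langle|v|^2\rangle+g\langle J\xi\cdot v\rangle.$$
Since $|H(w)-H(\bar w)|\le\omega|\Delta|$, Lemma B.2 and (7) imply $\langle|v|^2\rangle\ge\langle H(w)^2\rangle\ge2\lambda\omega^2$, for some constant $\lambda>0$ with $1/\lambda\lesssim1$. The other term is
$$\langle J\xi\cdot v\rangle=\langle(w\cdot w^*)H(w)\rangle+\langle a^2\rangle\,\nu\cdot w^*+\sum_j\delta_j(e_j\cdot w^*)\langle a^2s_j\rangle.$$
We bound its three summands.

- The first is within $O(\omega(W+\varepsilon))$ of $\mathbb E[(\bar w\cdot w^*)H(\bar w)]=(w^{*\top}\Sigma w^*)\,\nu\cdot w^*\ge0$.
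- The second is nonnegative.
- In the third, $\langle a^2s_j\rangle=S_j+O(W+N)$.

Young's inequality now gives
$$\lambda\omega^2+(\Phi-F)'\lesssim\varepsilon^2+W^2+N^2+\sum_jS_j^2.$$
Integrating, and using (7), (8) and Lemma B.3, we obtain
$$\lambda\int\omega^2+(\Phi-F)(\tau_1)\lesssim\eta^{9/4}.\tag{9}$$
Both terms on the left are nonnegative. For large $C_1$ this gives $\int\omega^2<\eta^2$, so $\tau_1=T$.

**Step 4: the margin at time $T$.** By (7) and (9),
$$F(T)=g\,\mathbb E[\bar a\bar w]\cdot w^*+O(\eta),\qquad\langle|\xi(T)|^2\rangle=\mathbb E|\bar\xi|^2+O(\eta).$$
By (5), the ratio of the main terms is at least $(1-2dK^{-15})g/2$. This is at least $(1-\varepsilon_0/2)g/2$, since $d\le K$ and $\varepsilon_0\ge K^{-12}$. For large $C_1$ we conclude that $\tilde\gamma\ge(1-\varepsilon_0)g/2$. The required scale $1/\varepsilon$ is a power of $K$, and Lemma B.1 bounds the failure probability by $K^C/m$. ∎

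## C Proof of Theorem 4.5

Constants in this appendix may depend on the data and on $c$. By Theorem 4.4, it remains to treat $R=m\sigma^2\le K^C$.

The empirical law of the neurons of $\theta_0$ converges in probability to their Gaussian law in the 2-Wasserstein distance. It suffices to show that all trajectories with $R\le K^C$ succeed once this distance is small enough. Suppose otherwise. Then there is a sequence of failing trajectories for which the distance tends to $0$ and $R\to R_\infty$.

**Approximate linearity.** We use unscaled neurons $\xi_k=(a_k,w_k)$ and the original time. Put
$$\beta=\sum_ka_kw_k,\qquad E=\max_i\Big|\sum_ka_k|w_k\cdot x_i|\Big|,\qquad L(\beta)=\frac1n\sum_i\ell(A\beta\cdot z_i).$$
Let $\mu=-\nabla L(\beta)$ and $J_\mu(a,w)=(\mu\cdot w,a\mu)$. We have $q_i=A\beta\cdot z_i+O(E)$. Grouping mirror pairs as in (4) gives
$$\dot\xi_k=J_\mu\xi_k+O(E|\xi_k|).\tag{10}$$
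The Gaussian law is invariant under $\xi\mapsto-\xi$. So there are permutations $\pi$ for which $D=(\sum_k|\xi_k+\xi_{\pi(k)}|^2)^{1/2}$ satisfies $D(0)=o(\sqrt R)$. Since $a|w\cdot x|$ is odd in $\xi$, we have $E\le D|\theta|$. Hence
$$\dot D\le(|\mu|+O(|\theta|^2))D.\tag{11}$$

**Choice of a starting time.** If $R_\infty>0$, put $t_1=0$. Otherwise let $\mu_0=-\nabla L(0)\ne0$, fix a small $r>0$, and define $t_1$ by $\sqrt Re^{|\mu_0|t_1}=r$. By (10), $\dot\theta=J_{\mu_0}\theta+O(|\theta|^3)$, where $J_{\mu_0}$ acts on each neuron. Grönwall's inequality gives
$$|\theta(t)|=O(\sqrt Re^{|\mu_0|t})\ \text{ for }t\le t_1,\qquad\theta(t_1)=e^{t_1J_{\mu_0}}\theta(0)+O(r^3).$$
It follows from (11) that $D(t_1)\to0$. Computing as in (5),
$$L(\beta(t_1))=\ln2-\tfrac{1+c^2}4|\mu_0|r^2+O(r^4)+o(1).$$
We fix $r$ so that this stays strictly below $\ln2$ in the limit.

**The limit.** In both cases, pass to a subsequence on which $U=\sum_k\xi_k\xi_k^\top$ converges at time $t_1$. On intervals $[t_1,t_1+t]$ of fixed length, $|\theta|$ stays bounded, and $E\to0$ by (11). Thus $U(t_1+\cdot)$ converges to a solution of $\dot U=J_\mu U+UJ_\mu$. Factoring its initial value realizes this solution as gradient flow for a two-layer net with activation $s\mapsto As$.

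The loss of this linear net falls below $\ln2$. If $R_\infty=0$, this was arranged above. If $R_\infty>0$, the net starts at $\beta=0$ with $\sum_kw_kw_k^\top=R_\infty I$, so its gradient is nonzero.

Afterwards $|\beta|$ is bounded below. So is $\sum_ka_k^2$, because $\sum_k(a_k^2-|w_k|^2)$ is conserved. The inequalities
$$-\dot L\ge|\mu|^2\sum_ka_k^2,\qquad|\mu|\ge\frac gn(1-e^{-L})$$
then force $L\to0$. By Theorem 3.1 and (1) with $h_{ki}=A$, the limiting margin is at least $g/2$. The smoothed margin has the same limit, since the norm diverges. It therefore exceeds $(1-\varepsilon_0)g/2$ at a finite time. The same is then true of late members of our sequence, which contradicts Lemma 5.2. ∎

## D Proof of Theorem 6.1

Part 1 is Theorem 4.4 applied to the enlarged dataset. We construct that dataset and prove Part 2. The three phases follow the plan of Lyu et al. (2021). Constants may depend on the data, but not on $m$ or $\sigma$.

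### D.1 The Dataset

Choose orthonormal vectors $e_1,e_2\perp w^*$, and let $\Pi$ be the reflection that reverses $e_2$. The enlarged dataset consists of the pairs $(z,1)$ and $(-\Pi z,-1)$, for $z$ in a multiset $\mathcal Z$. To contain the original data, $\mathcal Z$ includes the multiset $\mathcal Z_0$ of all $x_i$ with $y_i=1$ and all $-\Pi x_i$ with $y_i=-1$.

For small $\kappa,\zeta>0$, define
$$u=\sqrt{1-\zeta^2}\,(w^*\cos\kappa+e_1\sin\kappa)+\zeta e_2,\qquad u_0=u\cdot w^*,$$
$$z^\circ=(1+\kappa)\gamma_*(w^*\cos2\kappa+e_1\sin2\kappa)-(3/\zeta)e_2.$$
Then $u\cdot z^\circ<0<\Pi u\cdot z^\circ$. Every member of $\mathcal Z$ will be either a positive multiple of $z^\circ$ or *plain*, meaning that $u\cdot z>0$ and $\Pi u\cdot z>0$.

Put $V(z)=\alpha(z+\Pi z)$ for multiples of $z^\circ$, and $V(z)=(I+\alpha\Pi)z$ for the other members. Thus $V(z)$ is the gradient of $\phi(w\cdot z)-\phi(-w\cdot\Pi z)$ at $w=u$. The gradient at $w=-\Pi u$ is $\Pi V(z)$. Call $l(z)=u\cdot V(z)$ the *level* of $z$, and let
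$$l_0=l(z^\circ)=2\alpha(1+\kappa)\gamma_*u_0.$$
The *completion* of $j$ vectors of common level $l$ is the vector
$$(I+\alpha\Pi)^{-1}\Big((j+1)\,l\,u-\sum V(z)\Big).$$
It also has level $l$. After it is included, the sum of $V$ over the group is $(j+1)lu$.

Let $\mathcal Z$ consist of the following groups:

- a base group of $N$ copies of $z^\circ$ and their completion;
- for each $z\in\mathcal Z_0$, the vector $z$, $N$ copies of $(l(z)/l_0)z^\circ$, and their completion;
- the single vector $z^\dagger=H(I+\alpha\Pi)^{-1}u$.

We choose the parameters in the following order. The quantities in the first two steps are continuous at $\zeta=0$ and are evaluated there.

1. Take $\kappa\le\epsilon$ so small that $(1+\kappa)\cos2\kappa>1$ and $l(z)>l_0$ on $\mathcal Z_0$. This is possible because $1+\alpha>2\alpha$.
2. Take $N$ so large that every completion has inner product greater than $\gamma_*$ with $w^*$. This is possible because $l_0u_0-w^*\cdot V(z^\circ)=2\alpha(1+\kappa)\gamma_*\sin^2\kappa>0$.
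3. Take $\zeta$ so small that these inequalities persist, and that $\mathcal Z_0$, the completions and $z^\dagger/H$ are plain. They are plain at $\zeta=0$, where $u=\Pi u$ and $u\cdot z=l(z)/(1+\alpha)$.
4. Take $H$ so large that $w^*\cdot z^\dagger>\gamma_*$, $H>l_0$, and the sign conditions in D.2 hold.

All points now lie on or outside the original margin, and $l_0$ is the smallest level.

### D.2 Phase I: Alignment

Near the origin, the rescaled dynamics of one neuron tends to
$$\dot a=G(w),\qquad\dot w\in a\,\mathcal G(w),\tag{12}$$
where
$$G(w)=\frac1{2n}\sum_iy_i\phi(w\cdot x_i),\qquad\mathcal G(w)=\frac1{2n}\sum_i\partial\phi(w\cdot x_i)z_i.$$
By construction, $\nabla G(u)=\lambda_0u$ and $\nabla G(-\Pi u)=\lambda_0\Pi u$ for some $\lambda_0>0$.

First consider $dw/ds\in\mathcal G(w)$. Off its activation boundaries, the pair belonging to $z^\dagger$ contributes a positive multiple, of order $H$, of one of $u$, $\Pi u$ and $u+\Pi u$. On the boundaries it contributes a convex combination of these multiples. All other pairs contribute $O(1)$, uniformly in $H$. Each of the three vectors has nonzero inner product with every $z$ and $\Pi z$ for $z\in\mathcal Z$, and positive inner product with $z^\dagger$ and $\Pi z^\dagger$.

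For large $H$, the products $w\cdot z^\dagger$ and $w\cdot\Pi z^\dagger$ therefore increase at a rate bounded below. Away from their zeros, every other product $w\cdot x_i$ is strictly monotone, in a direction determined by their signs. So each point determines the activation patterns immediately before and after it. Exactly one solution $w(s)$, $s\in\mathbb R$, passes through each point, and it is a polygonal line with finitely many pieces. For large positive $s$ it has the pattern of $u$, and for large negative $s$ that of $-\Pi u$.

Along this line, $dG/ds=|dw/ds|^2$ is bounded below and $d|w|^2/ds=2G$. Hence $|w(s)|^2$ attains its minimum $m_0$ at the unique zero of $G$.

Equation (12) conserves $|w|^2-a^2$. Almost surely this constant differs from $m_0$: for $c>0$ because $a(0)$ has a density, and for $c=0$ because $G(w(0))\ne0$. Thus $a$ and $G$ never vanish together, and the zeros of $a$ are isolated. The solution of (12) consequently stays on the line and solves $\dot s=a$, $\dot a=G(w(s))$, so it is unique.

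If the conserved constant is below $m_0$, then $|a|$ is bounded below. If it is above $m_0$, then $|G|$ is bounded below. In either case $s\to\pm\infty$, so (12) eventually becomes linear. For each neuron we obtain
$$e^{-\lambda_0t}(a_k,w_k)\to b_k(1,u_k),\qquad b_k\ne0,\tag{13}$$
where $u_k=u$ if $b_k>0$, and $u_k=\Pi u$ if $b_k<0$.

At a maximizer $w$ of $G$ on the unit sphere, the multiplier rule gives $G(w)w\in\mathcal G(w)$. The ray through $w$ is then a solution, so $w=u$. Since $G(-\Pi w)=-G(w)$, we get $|G(w)|\le\lambda_0|w|$ everywhere. The norm of a neuron thus grows at rate at most $\lambda_0$, and $\mathbb Eb_k^2<\infty$.

The map $(a,w)\mapsto(-a,-\Pi w)$ preserves both (12) and the initial law, and it reverses the sign of $b_k$. By the law of large numbers,
$$\frac{\sum_{b_k>0}b_k^2}{\sum_{b_k<0}b_k^2}\to1\quad\text{in probability.}\tag{14}$$

Call a network $\bar\theta$ *ideal* if every $\bar a_k$ has the sign of $b_k$, every $\bar w_k=\bar a_ku_k$, and both signs have the same total $\sum\bar a_k^2$. Define the relative error
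$$e=\max_k\frac{|\xi_k-\bar\xi_k|}{|\bar\xi_k|}.$$
As $\sigma\to0$, every trajectory divided by $\sigma$ converges to the unique solution of (12), uniformly on compact time intervals. This follows from Arzelà–Ascoli and the closure theorem for upper semicontinuous inclusions with compact convex values (Aubin and Cellina, 1984).

Fix any $e_0>0$. By (13) and (14), with probability tending to $1$ there is a time $T_0$ such that, for all sufficiently small $\sigma$, $\theta(T_0)$ is within relative error $e_0$ of an ideal network of norm $O_{m,T_0}(\sigma)$.

### D.3 Phase II: Growth

Fix $\varrho>0$ so small that a neuron with $a_kb_k>0$ and $|w_k/a_k-u_k|\le\varrho$ has the activation pattern of $\operatorname{sgn}(b_k)u_k$ and satisfies $w^*\cdot w_k/a_k\in[u_0/2,2u_0]$. Call such a neuron *aligned*. While all neurons are aligned, those of a given sign solve a common equation
$$\dot a_k=\mu_\pm\cdot w_k,\qquad\dot w_k=a_k\mu_\pm,\qquad\mu_\pm\cdot w^*>0.\tag{15}$$

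In an ideal network, both points belonging to $z$ have margin $l(z)|\bar\theta|^2/4$. The loss derivatives are therefore constant within each group. Hence $\mu_+=\lambda u$ and $\mu_-=\lambda\Pi u$, where $\lambda>0$ is a continuous function of $|\bar\theta|$. So ideal networks evolve by $\dot{\bar\theta}=\lambda\bar\theta$, with normalized margin $l_0/4$.

Compare $\theta$ with this solution from time $T_0$ onward. While $e$ is small, all neurons are aligned, and the margins and the vectors $\mu_\pm$ differ from their ideal values by $O(e|\bar\theta|^2)$. Thus
$$\tfrac d{dt}|\xi_k-\bar\xi_k|\le\lambda|\xi_k-\bar\xi_k|+O(e|\bar\theta|^2)\,|\bar\xi_k|.$$
The first term cancels in the relative error, so $\dot e\le O(|\bar\theta|^2)\,e$.

Until $|\bar\theta|$ reaches any fixed value $r$, we have $\int|\bar\theta|^2dt\le r^2/(2\min_{[0,r]}\lambda)$. This bound does not depend on $\sigma$ or $m$. Given $\vartheta>0$, choose $r$ large and then $e_0$ small. All neurons then remain aligned up to a time $T_1$ at which
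$$\tilde\gamma(\theta(T_1))\ge(1-\vartheta)\,l_0/4.\tag{16}$$

### D.4 Phase III: Trapping

We show that the neurons stay aligned forever if $\vartheta$ and $e_0$ are small enough. Consider any time $t\ge T_1$ such that they are aligned throughout $[T_0,t]$.

*Neurons of the same sign stay close to each other.* By (15), $\operatorname{sgn}(a_k)\,w_k\cdot w^*$ increases, so $|a_k(t)|\ge|a_k(T_0)|/4$. Equation (15) also conserves $w_k\cdot w_l-a_ka_l$ for neurons of the same sign, including $k=l$ (compare Du et al., 2018). Hence $(w_k/a_k)\cdot(w_l/a_l)-1$, which is $O(e_0)$ at time $T_0$, remains $O(e_0)$. For small $e_0$ this gives
$$|w_k/a_k-w_l/a_l|\le\varrho/3.\tag{17}$$

*Each sign has a neuron close to its target.* Normalize $\theta(t)$ to unit norm. Averaging the margins over the base group gives
$$\gamma(\theta)\le\frac{l_0}2\sum_ka_k\,w_k\cdot u_k=\frac{l_0}4\Big(1-\sum_k|w_k-a_ku_k|^2\Big).\tag{18}$$
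By (16) and the monotonicity of $\tilde\gamma$, the last sum is at most $\vartheta$. In particular, $M_++M_-=\frac12+O(\sqrt\vartheta)$.

The vectors in Assumption 4.1 belong to $\mathcal Z_0$ and so are plain. Averaging the margins of their negatively labeled copies gives
$$\gamma_*u_0(\alpha M_++M_-)+O(\sqrt\vartheta)\ge(1-\vartheta)\frac{\alpha(1+\kappa)\gamma_*u_0}2.$$
Therefore $(1-\alpha)M_-\ge\alpha\kappa/2-O(\sqrt\vartheta)$. The positively labeled copies give the same bound for $M_+$. Since $\sum_ka_k^2|w_k/a_k-u_k|^2\le\vartheta$, for small $\vartheta$ each sign has a neuron with $|w_k/a_k-u_k|\le\varrho/3$.

Together with (17), this puts every neuron within $2\varrho/3$ of its target. By continuity, alignment is never lost, so (18) holds for all later times. By (16) and Theorem 3.1, the loss tends to zero and the direction converges. Its margin is at most $l_0/4\le(1+\epsilon)\alpha\gamma_*/2$. ∎
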